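# Gradient Boosting Has No Parallel Substitute in the Statistical Query Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Known lower bounds for parallel boosting rely on a weak learner that withholds its hypotheses. They leave open whether another method, given the whole base class, can reach the accuracy of boosting in a few rounds. We show that no method that learns from polynomially many averages of polynomial precision can do so. We prove two results.

- **A lower bound for every predictor.** For every $C$ there are $c>0$ and a family of distributions over $n$ Boolean features on which a vote of decision stumps has logistic loss $n^{-c}$. Gradient boosting reaches error $O(n^{-c})$ on them in polynomial time. Yet an algorithm that runs for $n^c$ rounds, and in each round obtains $n^C$ arbitrary statistics to precision $n^{-C}$, cannot guarantee error below $1/2-n^{-c}$. The algorithm may use unlimited computation and output any function.

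- **A failure of bounded independence.** For every $k$ and all large $r$, there is a degree-$r$ polynomial whose expected absolute value shrinks by a factor $e^{\Omega_k(r)}$ under some $kr$-wise uniform distribution.

The second result drives the first. It lets us hide a number in a low-degree polynomial so that low-degree statistics depend on that number only linearly.

## 1 Introduction

Gradient boosting [Fri01] builds a vote of simple hypotheses one step at a time. Each step measures how the hypotheses correlate with the current residuals and adds the best one. The standard objective for classification is the logistic loss. Since every step needs the result of the previous one, it is natural to ask whether the same accuracy can be reached in far fewer rounds with more work per round.

**Lower bounds against a weak learner oracle.** Long and Servedio [LS13], Karbasi and Larsen [KL24], and Lyu, Wu and Yang [LWY24] studied this question when the base class is accessible only through a weak learner. Da Cunha, Høgsgaard and Larsen essentially settled that model.

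**Theorem 1** ([dCHL24], informal). *Suppose a booster makes $t$ calls in each of $p$ rounds and achieves near-optimal accuracy with every weak learner of advantage $\gamma$ and VC dimension $d$. Then $p\ge\min\{e^{\Omega(d)},\Omega(\gamma^{-2})\}$, or $t\ge\exp(e^{\Omega(d)})$, or $p\ln t=\Omega(d/\gamma^2)$.*

This theorem concerns an oracle that releases useful hypotheses slowly. Decision stumps cannot be withheld in this way, because the learner can list them all. A learner may also compute second derivatives, histograms or other statistics, and it need not output a vote. This freedom matters: for large-margin halfspaces, Long and Servedio already replace $1/\gamma^2$ by roughly $1/\gamma$.

So is the sequential cost a feature of boosting, or of the prediction problem that boosting solves?

### 1.1 Our Results

We work in the statistical query (SQ) model [Kea98]. In each round, an algorithm submits bounded functions of a labeled example and receives their expectations up to a tolerance. The model covers gradient and Newton methods, tree learners based on histograms, and gradient training of neural networks, provided that they tolerate inverse-polynomial errors in their averages.

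**Impossibility of parallelization, whatever the predictor.** Examples have features $x\in\{\pm1\}^n$ and a label $y\in\{\pm1\}$. The base class consists of the stumps $\pm x_i$.

**Theorem 2** (Consequence of Theorem 4). *For every $C\ge1$ there is $c>0$ such that the following holds for all large $n$. For every SQ algorithm with $n^c$ rounds, $n^C$ queries per round and tolerance $n^{-C}$, there are a distribution $\mathcal D$ and a valid oracle such that:*

1. *Some vote $\langle w,x\rangle$ with $\|w\|_1\le n$ has expected logistic loss at most $n^{-c}$.*
2. *On every distribution with density at most $n^c$ relative to $\mathcal D$, some stump has advantage at least $1/n$.*
3. *With probability at least $1-1/n$, the algorithm's hypothesis has error at least $1/2-n^{-c}$.*

By item 1, sequential gradient boosting reaches error $O(n^{-c})$ with only $n$ queries per round and tolerance $n^{-2}$ (Appendix A). By item 2, a one-round weak learner succeeds on every distribution that a smooth booster [Ser03] needs. By item 3, no polynomial increase in width or precision gives even $51\%$ accuracy in $n^{o(1)}$ rounds. In particular, improper logistic regression needs polynomially many rounds already for constant excess loss.

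We prove something stronger than item 1: a linear function approximates the label in $L_1$. The result therefore also holds for the hinge loss and the absolute loss. If the approximation were in $L_2$, one round would suffice, by least squares.

The bound transfers to protocols that use actual samples.

**Corollary 1.** *Consider a protocol in which $\mathrm{poly}(n)$ users each hold one independent example and speak once. Suppose every message has $O(\log n)$ bits or is $O(1)$-locally differentially private. Suppose also that the protocol achieves error $0.49$ with probability $2/3$ whenever some $w$ with $\|w\|_1\le n$ has logistic loss at most $0.01$. Then it uses $n^{\Omega(1)}$ rounds.*

**Bounded independence does not preserve the $L_1$ norm.** The main ingredient is the following.

**Theorem 3.** *For every integer $k\ge1$ there are an integer $m\ge3$ and $c_0\in(0,1]$ such that the following holds for all large $r$. Let*
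$$P(z)=\prod_{i=1}^r\,(z_{i,1}+\dots+z_{i,m}),\qquad z\in\{\pm1\}^{r\times m}.$$
*There is a $kr$-wise uniform distribution $\nu$, invariant under $z\mapsto-z$, with $\mathbf E_\nu|P|\le e^{-c_0r}\,\mathbf E_U|P|$. Here $U$ is the uniform distribution.*

In contrast, $2r$-wise uniformity preserves the $L_2$ norm of $P$ exactly.

**What remains open.** Our distributions are nearly separable but not exactly separable. We therefore do not settle the question of [LS13] on noiseless large-margin halfspaces. The lower bound is unconditional, but it does not cover parallel algorithms with unrestricted access to individual examples. The exponent $c$ decreases with $C$, and we have not optimized it.

### 1.2 Related Works

**Rounds of statistical queries.** The closest work is by Dagan and Feldman [DF20], who answer questions of [STU17, DF19]. They prove exponential lower bounds for *one-round* learning of large-margin halfspaces and of linear models with convex losses. They ask whether a small number of rounds suffices. Theorem 2 answers this negatively for linear models, even when the output is arbitrary. Their one-round bound holds for exactly separable data and against exponentially many queries, so ours does not subsume it.

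**Parallel convex optimization.** Polynomial round lower bounds are known when an oracle returns local information about the objective [Nem94, BJL+19]. Those bounds require the algorithm to find an approximate minimizer. They allow neither arbitrary statistics of the data nor arbitrary predictors.

**Boosting with few calls.** Prairie and Tan [PT26] boost with $O(\log(1/\varepsilon))$ calls when the concept class is closed under short XORs. Their work is a further reason not to draw conclusions about a particular learning problem from oracle bounds such as Theorem 1.

### 1.3 Our Techniques

**A chain of cancellations.** As in [KL24, LWY24], each round will release one secret. Here the data distribution has to enforce the order, somewhat as in staircase functions [ABB+21].

An example has $T$ blocks. Block $j$ stores an integer $a_j$ under its own secret key, and the good predictor outputs $y\sum_ja_j$. Most examples have $a=(0,\dots,0,1)$, so only the last block reveals their label. Rare examples have $a_j=B$ and $a_{j+1}=-B$ for some $j$ and a large $B$. We balance the probabilities so that only $a_1$ has nonzero mean. A learner that knows the first key can discard the examples with $a_1\ne0$. This exposes the mean of $a_2$, and so on.

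Adjacent blocks are correlated, which would expose all keys at once. We cancel the correlation with a much rarer and much larger common shift. This shift has large variance but costs little in $L_1$.

**A linear encoder.** The main difficulty is storing $a_j$. A low-degree polynomial must recover it, but low-degree statistics must not see $a_j^2$ or higher powers. A point mass can be moved in this way if it is accompanied by a light, distant tail, an idea close to the moment matching of [DF20]. However, the resulting distribution is far from uniform. One round of queries would detect it and reveal the key.

We therefore multiply by the polynomial $P$ of Theorem 3, which acts as an invisible switch. Sampling its input from $U$ turns it on, and sampling from $\nu$ turns it off. We complete the revealing distribution to a uniform one and switch off the added part.

It is essential that $k$ in Theorem 3 is arbitrary. The degree $r$ determines the number of features, whereas the independence $kr$ determines the cost of detecting the switch.

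**Building the switch.** Normalize one factor of $P$ to a nearly Gaussian variable $G$. The shape of $|G|$ at distance $2^{-\ell}$ from zero is invisible below degree about $4^\ell$, and it accounts for about a $4^{-\ell}$ fraction of $\mathbf E|G|$. Across $r$ factors, each scale $\ell$ thus contributes degree $\Omega(r)$. Adding many scales gives degree $kr$. We combine the scales by multiplying dual witnesses, a standard device in the study of approximate degree [BT22].

## 2 Preliminaries

**Notation.** We write $[T]=\{1,\dots,T\}$, and $\delta_a$ for the point mass at $a$. A distribution on a Boolean cube is *symmetric* if it is invariant under $z\mapsto-z$.

### 2.1 Learning in Rounds

Let $\mathcal D$ be a distribution on $\{\pm1\}^n\times\{\pm1\}$. A *query* is a function $q$ from this domain to $[-1,1]$. An oracle is *valid* for tolerance $\tau$ if it answers every query within $\tau$ of $\mathbf E_{\mathcal D}\,q$.

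A $(p,t,\tau)$-*algorithm* submits at most $t$ queries in each of at most $p$ rounds. Its queries may depend on its coins and on answers from earlier rounds. It then outputs any $h:\{\pm1\}^n\to\{\pm1\}$.

The *error* of $h$ is $\Pr[h(x)\ne y]$, and its *advantage* is $1/2$ minus its error. The *logistic loss* of $w$ is $\mathbf E\ln(1+e^{-y\langle w,x\rangle})$.

### 2.2 Fourier Analysis

Let $z^S=\prod_{i\in S}z_i$. For a function $f$, put $\hat f(S)=\mathbf E_U[f(z)z^S]$, and let $f^{\le d}$ be its part of degree at most $d$. Norms of functions are taken under $U$. For a distribution $\mu$, put $\hat\mu(S)=\mathbf E_\mu z^S$. We call $\mu$ *$d$-wise uniform* if $\hat\mu(S)=0$ whenever $1\le|S|\le d$.

We use two standard facts.

- Under $U$, the conditional expectation of $z^S$ given $\sum_iz_i$ is a polynomial of degree at most $|S|$ in that sum.
- Every polynomial $Q$ of degree at most $d$ satisfies $\|Q\|_2\le e^d\|Q\|_1$ [O'D14, Theorem 9.22].

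**Lemma 1.** *For every real function $f$ on a Boolean cube and every $d\ge0$, there is $g$ with $(f-g)^{\le d}=0$ and $\|g\|_\infty\le e^d\|f^{\le d}\|_2$.*

*Proof.* If $Q$ has degree at most $d$, then $|\mathbf E fQ|\le\|f^{\le d}\|_2\|Q\|_2\le e^d\|f^{\le d}\|_2\|Q\|_1$. By Hahn–Banach, the functional $Q\mapsto\mathbf EfQ$ extends to all of $L_1$ with the same norm. Let $g$ represent the extension. ∎

## 3 Lower Bound Against Every Predictor

**Theorem 4.** *For every integer $C\ge1$ there is $c\in(0,1/2)$ such that, for all large $n$, there is a family of distributions $\{\mathcal D_s\}$ on $\{\pm1\}^n\times\{\pm1\}$ with the following properties.*

1. *For every $s$ there is $w$ with $\|w\|_1\le n^{2/3}$ and $\mathbf E_{\mathcal D_s}|\langle w,x\rangle-y|\le n^{-2c}$.*
2. *For every $(n^c,n^C,n^{-C})$-algorithm there are $s$ and a valid oracle for $\mathcal D_s$ such that, with probability at least $1-1/n$, the output has error at least $1/2-n^{-c}$.*

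*Proof of Theorem 2 from Theorem 4.* The function $b\mapsto\ln(1+e^{-b})$ is $1$-Lipschitz. So the vector $(\ln n)w$ has logistic loss at most $1/n+n^{-2c}\ln n\le n^{-c}$, and its $\ell_1$ norm is at most $n$.

If $\mathcal D'$ has density at most $n^c$ relative to $\mathcal D_s$, then $\mathbf E_{\mathcal D'}[y\langle w,x\rangle]\ge1-n^{-c}\ge1/2$. Hence $|\mathbf E_{\mathcal D'}[yx_i]|\ge1/(2n^{2/3})$ for some $i$, which gives item 2. ∎

### 3.1 Construction of Hard Instances

**Parameters.** Put $k=18C+18$, and take $m,c_0$ from Theorem 3. Let $r$ be the largest even integer with $m^{6r}\le n$, and set
$$M=m^r,\qquad T=\lfloor e^{c_0r/25}\rfloor,\qquad R=T^{11}.$$
Implicit constants in Sections 3 and 4.1 may depend on $C$. We have
$$M=\Theta(n^{1/6}),\qquad T=n^{\Omega(1)},\qquad T^{25}\le e^r\le M,\qquad r=T^{o(1)}.$$

**Blocks.** A *cell* consists of $rm$ *switch bits* and $2R^2$ *value bits*. For a cell $e$, let $P_e$ be the polynomial of Theorem 3 on its switch bits. Let $V_e\in\mathbb Z$ be half the sum of its value bits. A *block* consists of $J$ cells. We prove the next lemma in Section 4.1.

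**Lemma 2** (Linear encoder). *There are integers $J\le MT^{12}$ and $v\ge1$, and distributions $\mu_a$ on the bits of a block for all integers $|a|\le2T^4$, with the following properties. Let $A=\frac1v\sum_{e=1}^JP_eV_e$.*

- **(E1)** $\mathbf E_{\mu_a}|A-a|\le T^{-2}$.
- **(E2)** *If $S\ne\emptyset$ contains at most $kr$ switch bits and at most $k$ value bits, then $\hat\mu_a(S)=a\,\Delta(S)$, where $\Delta(S)$ does not depend on $a$.*
- **(E3)** *$\mu_0$ is symmetric.*

**The chain.** Let $\xi$ equal $T^4$ or $-T^4$ with probability $T^{-4}/2$ each, and $0$ otherwise. Then $\mathbf E\xi=0$, $\mathbf E|\xi|=1$ and $\mathbf E\xi^2=T^4$. Put $\eta=1/(T^2+T-1)$. Draw $a\in\mathbb Z^T$ from the following mixture, in which all unspecified coordinates are zero.

- *Main type*, with probability $T^2\eta$: set $a_T=1$.
- *Link $j$*, with probability $\eta$ for each $j\in[T-1]$: set $(a_j,a_{j+1})=(\xi+T^2,\ \xi-T^2)$.

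The links have total probability at most $1/T$. Moreover,
$$\mathbf E\prod_{l\in K}a_l=0\qquad\text{for every nonempty }K\subseteq[T]\text{ other than }\{1\}.\tag{1}$$
For $K=\{j\}$ with $1<j<T$, links $j-1$ and $j$ cancel. For $K=\{T\}$, link $T-1$ cancels the main type. For $K=\{j,j+1\}$, the expectation is $\eta(\mathbf E\xi^2-T^4)=0$. In all other cases the product is identically zero.

Given $a$, draw blocks $z_1,\dots,z_T$ independently with $z_j\sim\mu_{a_j}$. Let $z$ be their concatenation.

**The secret.** Give each bit $i$ of $z$ its own $M_i$ *slots*, where $M_i=m$ for a switch bit and $M_i=M$ for a value bit. The secret $s$ specifies a slot $\pi_i\in[M_i]$ and a sign $\sigma_i$ for each $i$. Form a string $u$ by writing $\sigma_i$ times bit $i$ in slot $\pi_i$, and independent uniform bits in all other slots. In a *random* secret, all slots and signs are uniform and independent.

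**The examples.** For each cell, list all monomials of degree $r+1$ that use one slot belonging to each of the $r$ factors of $P_e$ and one slot belonging to $V_e$. Let $\phi$ be the vector of these monomials over all cells. It does not depend on $s$, and its length is
$$TJ\cdot(m^2)^r\cdot2R^2M\le2T^{35}M^4\le M^6\le n.$$
Pad it with constant features to length $n$. An example from $\mathcal D_s$ is $(x,y)=(\phi(yu),y)$, where $y$ is an independent uniform sign.

Define $\mathcal D_s^{(j)}$ in the same way, except that $z_{j+1},\dots,z_T$ are replaced by independent uniform blocks. This distribution depends only on the secrets of blocks $1,\dots,j$.

**Proof outline.** The first claim provides the good predictor. The second shows that one round advances the learner by at most one block.

**Claim 1.** *For every $s$ there is $w$ with $\|w\|_1\le n^{2/3}$ and $\mathbf E_{\mathcal D_s}|\langle w,x\rangle-y|\le4/T$.*

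**Claim 2.** *Fix $j\in[T-1]$, the secrets of blocks $1,\dots,j-1$, and a query $q$. Over random secrets for the remaining blocks,*
$$\mathbf E_s\Big(\mathbf E_{\mathcal D_s}q-\mathbf E_{\mathcal D_s^{(j)}}q\Big)^2\le4M^{-k}.$$

**Proof of Theorem 4.** Choose $c\in(0,1/2)$ so that $n^{2c}\le T/4$ for large $n$. Claim 1 gives item 1.

For item 2, let $\tau=n^{-C}$ and $p=\lfloor n^c\rfloor\le T-2$. In round $j$, the oracle answers $q$ with $\mathbf E_{\mathcal D_s^{(j)}}q$ if this is within $\tau$ of the truth. Otherwise it gives the true value. This oracle is valid.

Fix the algorithm's coins and draw $s$ at random. Consider the *ideal run*, in which every query in round $j$ is answered with $\mathbf E_{\mathcal D_s^{(j)}}q$. If the output is $h$, regard $yh(x)$ as one further query, made in round $p+1$.

In the ideal run, the queries of round $j$ depend only on the secrets of blocks $1,\dots,j-1$. There are at most $n^{C+1}$ queries in total. By Claim 2, Markov's inequality and a union bound, some ideal answer is off by more than $\tau$ with probability at most
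$$n^{C+1}\cdot4M^{-k}\tau^{-2}=O(n^{3C+1-k/6})=O(n^{-2}).$$
Outside this event the real run equals the ideal run, and
$$\mathbf E_{\mathcal D_s}[yh(x)]\le\mathbf E_{\mathcal D_s^{(p+1)}}[yh(x)]+\tau.$$

Now condition on the main type in $\mathcal D_s^{(p+1)}$. Since $p+1<T$, the blocks are independent and each has law $\mu_0$ or $U$. By (E3), $u$ is symmetric, so $yu$ is independent of $y$. Only the links contribute to the correlation, and therefore
$$\mathbf E_{\mathcal D_s}[yh(x)]\le1/T+\tau\le2/T.$$
The error of $h$ is thus at least $1/2-1/T\ge1/2-n^{-c}$. Averaging over the coins and then fixing $s$ proves item 2. ∎

### 3.2 Proof of Claim 1

Let $F(z)=\sum_{j=1}^TA(z_j)$. Every monomial of $F$ equals, up to a sign determined by $s$, a coordinate of $\phi(u)$. Hence $F(z)=\langle w,\phi(u)\rangle$ for a vector $w$ with
$$\|w\|_1\le TJ\cdot M\cdot R^2\le T^{35}M^2\le M^4\le n^{2/3}.$$
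These monomials have odd degree $r+1$, so $\langle w,x\rangle=yF(z)$. The sum $\sum_ja_j$ equals $1$ on the main type and $2\xi$ on a link. Using (E1),
$$\mathbf E|\langle w,x\rangle-y|=\mathbf E|F(z)-1|\le T\cdot T^{-2}+\frac1T\,\mathbf E|2\xi-1|\le\frac4T.\qquad∎$$

### 3.3 Proof of Claim 2

Condition on the part of $u$ belonging to blocks $1,\dots,j-1$. This determines values $\zeta_1,\dots,\zeta_{j-1}$ for those blocks of $z$. Its law is the same in both experiments and does not depend on the remaining secrets. By Jensen's inequality, it suffices to prove the bound under this conditioning.

Let $\lambda$ be the conditional law of $(z_j,\dots,z_T)$. Let $\lambda'$ be obtained from $\lambda$ by replacing the blocks after $j$ with independent uniform blocks. For a set $S$ of bits in blocks $j,\dots,T$, put $\operatorname{cost}(S)=\prod_{i\in S}M_i$.

**Coefficients of low cost agree.** We show that $\hat\lambda(S)=\hat\lambda'(S)$ whenever $\operatorname{cost}(S)\le M^k$. This is clear if $S$ lies inside block $j$.

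Otherwise $S$ meets some block $l^*>j$, and $\hat\lambda'(S)=0$. Let $K$ be the set of blocks that $S$ meets, and let $S_l$ be its part in block $l$. The cost bound implies that $S$ has at most $kr$ switch bits and at most $k$ value bits. By (E2),
$$\Pr[z_l=\zeta_l\text{ for all }l<j]\cdot\hat\lambda(S)=\mathbf E_a\Big[\prod_{l<j}\mu_{a_l}(\zeta_l)\prod_{l\in K}a_l\,\Delta(S_l)\Big].$$
If $a_{l^*}\ne0$, then $a_l=0$ for all $l\le l^*-2$, and in particular for all $l<j$. We may therefore replace the first product by the constant $\prod_{l<j}\mu_0(\zeta_l)$. The expectation then vanishes by (1).

**Coefficients of high cost are hidden.** This step is the pattern matrix calculation of Sherstov [She11]. Let $f(u)=\mathbf E_y\,q(\phi(yu),y)$, viewed as a function of the unconditioned slots. Write $S_\pi=\{(i,\pi_i):i\in S\}$. A character containing an unused slot has mean zero. The difference between the two conditional expectations of $q$ is therefore
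$$\sum_S\big(\hat\lambda(S)-\hat\lambda'(S)\big)\,\sigma^S\hat f(S_\pi).$$
The characters $\sigma^S$ are orthonormal, so its mean square is at most
$$4\sum_{S:\ \operatorname{cost}(S)>M^k}\mathbf E_\pi\,\hat f(S_\pi)^2.$$
For fixed $S$, the set $S_\pi$ is uniform over $\operatorname{cost}(S)$ possibilities. Different sets $S$ have disjoint possibilities. By Parseval's identity, the expression is at most $4M^{-k}\|f\|_2^2\le4M^{-k}$. ∎

## 4 Hiding a Number in a Low-Degree Polynomial

We first derive the encoder from Theorem 3, and then prove that theorem.

### 4.1 Proof of Lemma 2

**Distributions for the value.** Let $L_{-k},\dots,L_k$ be the Lagrange basis polynomials for the nodes $-k,\dots,k$. Define
$$\epsilon_i(a)=L_i(a/R)-L_i(0)-(a/R)L_i'(0).$$
Every polynomial $f$ of degree at most $k$ satisfies
$$f(a)-f(0)-af'(0)=\sum_{i=-k}^k\epsilon_i(a)f(iR).\tag{2}$$
In particular, $\sum_i\epsilon_i(a)=0$. By Taylor's theorem there is $\epsilon=O(T^8/R^2)$ with $|\epsilon_i(a)|\le\epsilon$ for all $i$ and all $|a|\le2T^4$. Thus
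$$\beta_a=\frac1Z\Big(\delta_a+\sum_{i=-k}^k\big(\epsilon-\epsilon_i(a)\big)\delta_{iR}\Big),\qquad Z=1+(2k+1)\epsilon,$$
is a probability distribution on the integers. By (2) and the bound on $\epsilon$,
$$\mathbf E_{\beta_a}f=\mathbf E_{\beta_0}f+\frac{af'(0)}Z\quad\text{if }\deg f\le k,\qquad\quad\mathbf E_{V\sim\beta_a}|V-a|=O(\epsilon R)=O(T^{-3}).\tag{3}$$

Under uniform value bits, Stirling's formula gives $\Pr[V=iR]=(1+o(1))e^{-i^2}/(R\sqrt\pi)$ for $|i|\le k$. Put $\theta=e^{-k^2}/(2R)$. The law of $V$ under $U$ can then be written as
$$\theta\beta_0+(1-\theta)\beta_{\rm rest}$$
for a probability distribution $\beta_{\rm rest}$. Both components are invariant under negation. Whenever we sample $V$ below, we choose the value bits uniformly subject to that value.

**A useful value of the switch.** The value of $P$ is determined by how many factors take each of their $m+1$ possible values. So $P$ takes at most $(r+1)^{m+1}=T^{o(1)}$ values. Under $U$, the variables $P$ and $-P$ have the same law. Hence there is an integer $v\ge1$ for which $\rho=\Pr_U[P=v]$ satisfies
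$$v\rho\ge T^{-o(1)}\,\mathbf E_U|P|.\tag{4}$$
Let $J=\lceil r/(\theta\rho)\rceil$. Since $v\le M$ and $\mathbf E_U|P|\ge1$, we have $J\le MT^{11+o(1)}\le MT^{12}$.

**The encoder.** Sample from $\mu_a$ as follows.

1. Independently declare each cell *open* with probability $\theta$, and *closed* otherwise.
2. Draw the switch bits of each open cell from $U$, and those of each closed cell from the distribution $\nu$ of Theorem 3.
3. *Select* the first open cell with $P_e=v$, if there is one.
4. Independently draw $V_e$ from $\beta_a$ in the selected cell, from $\beta_0$ in the other open cells, and from $\beta_{\rm rest}$ in the closed cells.

**Properties (E2) and (E3).** When $a=0$, selection has no effect. The cells are then independent and symmetric, which gives (E3).

Let $S$ be as in (E2). We first show that $\hat\mu_0(S)=0$. Consider a cell that $S$ meets. If $S$ contains a switch bit of this cell, then its character on the cell has mean zero in both the open and the closed state, because $U$ and $\nu$ are $kr$-wise uniform. Otherwise $S$ contains only value bits of the cell, and their marginal law is uniform. In both cases $\hat\mu_0(S)=0$.

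For general $a$, condition on steps 1–3, which do not involve $a$. The conditional mean of $z^S$ is a product over cells. Only the selected cell's factor can depend on $a$. That factor is the $\beta_a$-expectation of a polynomial of degree at most $k$, so it is affine in $a$ by (3). Thus $\hat\mu_a(S)$ is affine in $a$ and vanishes at $a=0$. This is (E2).

**Property (E1).** Couple $\mu_a$ and $\mu_0$ so that they agree outside the selected cell. That cell contributes exactly $V_e$ to $A$. No cell is selected with probability $(1-\theta\rho)^J\le e^{-r}\le T^{-25}$. Therefore
$$\mathbf E_{\mu_a}|A-a|\le\frac Jv\,\mathbf E_{\mu_0}|P_1V_1|+O(T^{-3})+2T^4\cdot T^{-25}.$$
We have $(1-\theta)\mathbf E_{\beta_{\rm rest}}|V|\le\mathbf E_U|V|\le R$. Splitting into the open and closed states, and using (3) and Theorem 3, gives
$$\mathbf E_{\mu_0}|P_1V_1|\le\big(\theta\cdot O(T^{-3})+T^{-25}R\big)\,\mathbf E_U|P|=O(\theta T^{-3})\,\mathbf E_U|P|.$$
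By (4), $(J/v)\,\mathbf E_U|P|\le T^{o(1)}/\theta$. The total error is at most $T^{-3+o(1)}\le T^{-2}$. ∎

### 4.2 Proof of Theorem 3

We begin with a single factor. For $z\in\{\pm1\}^m$, put $G(z)=m^{-1/2}\sum_iz_i$. Let $\mathbf E^*$ denote expectation under the size-biased law:
$$\mathbf E^*f=\frac{\mathbf E_U[\,|G|\,f\,]}{\mathbf E_U|G|}.$$

**Lemma 3** (Many scales in one factor). *There are absolute constants $\alpha>0$ and $\ell_0\in\mathbb N$ with the following property. For every $L$ there are $m\ge3$ and functions $\psi_\ell:\{\pm1\}^m\to\mathbb R$, for $\ell_0<\ell\le\ell_0+L$, such that:*

- **(a)** *$\sum_\ell|\psi_\ell|\le1$ pointwise;*
- **(b)** *$\psi_\ell^{\le4^\ell/64}=0$;*
- **(c)** *$\mathbf E^*\psi_\ell\ge\alpha4^{-\ell}$ and $\mathbf E^*|\psi_\ell|\le4^{-\ell}$.*

*Proof.* Fix a smooth real function $\omega$ supported in $[1,2]$ with $\int\omega(b)\,db=1$ and $\int b^2\omega(b)\,db=0$. Put
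$$\Phi(x)=\int\omega(b)\cos(bx)\,db,\qquad\varphi=\Phi''.$$
Both are even Schwartz functions, and $\varphi(0)=0$. Integration by parts gives $\int\varphi(x)|x|\,dx=2\Phi(0)=2$.

Choose an absolute constant $\kappa$ such that
$$|\varphi(x)|\le\kappa\min(|x|,1/|x|),\qquad\int|\varphi(x)||x|\,dx\le2\kappa,\qquad\int b^2|\omega(b)|\,db\le\kappa.$$
Summing two geometric series gives $\sum_{\ell\in\mathbb Z}|\varphi(2^\ell x)|\le4\kappa$ for all $x$.

For a standard Gaussian $\Gamma$, a change of variables and dominated convergence give
$$\frac{\mathbf E[\,|\Gamma|\,\varphi(2^\ell\Gamma)]}{\mathbf E|\Gamma|}=\frac{4^{-\ell}}2\int\varphi(x)|x|\,e^{-4^{-\ell}x^2/2}\,dx=(1+o(1))4^{-\ell}\qquad(\ell\to\infty).$$
With $|\varphi|$ in place of $\varphi$, the ratio is at most $\kappa4^{-\ell}$. Choose $\ell_0$ so that, for all $\ell>\ell_0$, the displayed ratio is at least $\frac344^{-\ell}$ and $\kappa e^{-4^\ell/64}\le\frac144^{-\ell}$.

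Now fix $L$, and let $f_\ell=\varphi(2^\ell G)$. By the central limit theorem, for all large $m$ and each of our $L$ values of $\ell$,
$$\mathbf E^*f_\ell\ge\tfrac124^{-\ell},\qquad\mathbf E^*|f_\ell|\le2\kappa4^{-\ell}.$$

It remains to remove the low-degree part of $f_\ell$. For $b\in[1,2]$, put $\vartheta=b2^\ell/\sqrt m$. Then
$$\cos(b2^\ell G)=\operatorname{Re}\prod_{j=1}^m(\cos\vartheta+\mathrm i\,z_j\sin\vartheta).$$
The squared Fourier coefficients of this function up to degree $d$ sum to at most $\Pr[\mathrm{Bin}(m,\sin^2\vartheta)\le d]$. For large $m$, the binomial mean is at least $4^\ell/2$, uniformly in $b$. For $d=4^\ell/64$, the Chernoff bound makes this probability at most $e^{-4^\ell/16}$. Integrating over $b$ gives $\|f_\ell^{\le d}\|_2\le\kappa e^{-4^\ell/32}$.

Lemma 1 supplies $g_\ell$ with $(f_\ell-g_\ell)^{\le d}=0$ and
$$\|g_\ell\|_\infty\le\kappa e^{-4^\ell/64}\le\tfrac144^{-\ell}.$$
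The functions $\psi_\ell=(f_\ell-g_\ell)/(4\kappa+1)$ satisfy (a)–(c) with $\alpha=1/(16\kappa+4)$. ∎

**Proof of Theorem 3.** Apply Lemma 3 with $L=\lceil4096k/\alpha^2\rceil$. This fixes $m$. Write $z=(z_1,\dots,z_r)$ with $z_i\in\{\pm1\}^m$.

*Marking the factors.* Draw $z$ uniformly and mark each factor independently. With probability $|\psi_\ell(z_i)|$, factor $i$ receives scale $\ell$ and sign $b_i=\operatorname{sign}\psi_\ell(z_i)$. With the remaining probability it receives no scale. This is well defined by (a).

Let $I_\ell$ be the set of factors of scale $\ell$, and put $r_\ell=4^{-\ell}r$. Call the collection $(I_\ell)$ *regular* if $|I_\ell|\le2r_\ell$ for every $\ell$.

*A witness at each scale.* Fix a regular collection, and define
$$\mathcal E_\ell=\Big\{b\in\{\pm1\}^{I_\ell}:\ \sum_ib_i\ge\alpha r_\ell/2\Big\},\qquad d_\ell=\alpha^2r_\ell/64.$$
By Hoeffding's inequality, $\mathcal E_\ell$ has uniform measure at most $e^{-\alpha^2r_\ell/16}=e^{-4d_\ell}$. Lemma 1, applied to its indicator with degree $d_\ell$, gives a correction $g$ with $\|g\|_\infty\le e^{-d_\ell}$. The function $h_\ell=(\mathbf 1_{\mathcal E_\ell}-g)/(1+e^{-d_\ell})$ therefore satisfies
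$$|h_\ell|\le1,\qquad h_\ell^{\le d_\ell}=0,\qquad h_\ell\ge1-2e^{-d_\ell}\ \text{ on }\mathcal E_\ell.$$

Set $H=\prod_\ell h_\ell\big((b_i)_{i\in I_\ell}\big)$ if the collection is regular, and $H=0$ otherwise. Reweight the joint law of $z$ and the marks by $1-H\ge0$. Let $\nu$ be the resulting marginal measure on $z$.

*The measure $\nu$ is a $kr$-wise uniform distribution.* It suffices to show that $\mathbf E[H\chi]=0$ for every character $\chi=\prod_i\chi_i(z_i)$ of degree at most $kr$, including $\chi=1$.

Condition on a regular collection $(I_\ell)$. The marked factors remain independent. The function $H$ is a linear combination of monomials $b^S$ with $|S\cap I_\ell|>d_\ell$ for every $\ell$. For such a monomial, the conditional mean of $b^S\chi$ is a product over the factors. Each $i\in S\cap I_\ell$ contributes
$$\frac{\mathbf E_U[\psi_\ell\chi_i]}{\mathbf E_U|\psi_\ell|}.$$
By (b), this is zero unless $\deg\chi_i>4^\ell/64$. A nonzero product would thus require
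$$\deg\chi>\sum_\ell d_\ell\cdot\frac{4^\ell}{64}=\frac{L\alpha^2r}{4096}\ge kr.$$

*The $L_1$ norm collapses.* Since $|P|$ is proportional to $\prod_i|G(z_i)|$,
$$\frac{\mathbf E_\nu|P|}{\mathbf E_U|P|}=\mathbf E^*[1-H].$$
On the right, the $z_i$ are independent and size-biased, and they are marked by the same rule as before.

Under this law, (c) gives $\mathbf E^*|I_\ell|\le r_\ell$ and $\mathbf E^*\sum_{i\in I_\ell}b_i\ge\alpha r_\ell$. Both quantities are sums of $r$ independent variables in $[-1,1]$, and the set of scales depends only on $k$. By Hoeffding's inequality, with probability $1-e^{-\Omega_k(r)}$ the collection is regular and every $\mathcal E_\ell$ occurs. On that event,
$$1-H\le2\sum_\ell e^{-d_\ell}=e^{-\Omega_k(r)}.$$
Since $1-H\le2$ always, the ratio is at most $e^{-c_0r}$ for some $c_0\in(0,1]$ and all large $r$.

Finally, average $\nu$ with its image under $z\mapsto-z$. This makes it symmetric and preserves both $kr$-wise uniformity and $\mathbf E_\nu|P|$. ∎

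## Appendix A: Sequential Boosting Succeeds

We recall the standard analysis of gradient boosting in its Frank–Wolfe form. See [FGV17] for SQ implementations of first-order methods.

Let $\mathcal L(w)$ be the logistic loss, and let $\mathcal L^*$ be its minimum over $\|w\|_1\le n$. Start at $w=0$. Each partial derivative of $\mathcal L$ is the mean of a function with values in $[-1,1]$. In each round, query all $n$ of them with tolerance $\tau=n^{-2}$. Choose the signed stump $g\in\{\pm e_i\}$ that minimizes the estimated inner product with the gradient. Update
$$w'=(1-\varsigma)w+\varsigma\,ng,\qquad\varsigma=n^{-3}.$$

The scalar logistic loss has second derivative at most $1/4$, and $|\langle ng-w,x\rangle|\le2n$. Convexity gives
$$\mathcal L(w')-\mathcal L^*\le(1-\varsigma)\big(\mathcal L(w)-\mathcal L^*\big)+2\varsigma n\tau+\varsigma^2n^2/2.$$
After $\lceil n^3\ln n\rceil$ rounds, the excess loss is at most $4/n$. The error of $\operatorname{sign}\langle w,x\rangle$ is at most $\mathcal L(w)/\ln2$. On the distributions of Theorem 2 this is $O(n^{-c})$.

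## Appendix B: Proof of Corollary 1

We use the standard simulation of local protocols by statistical queries [KLN+11]. Each round of the protocol becomes one round of queries. Since each user speaks once, the messages of a round are independent given the past, and it suffices to simulate one message.

For a $b$-bit message, query the probabilities of all $2^b$ outcomes. Sample from the answers after clipping and normalizing them. The total variation error is $O(2^b\tau)$.

For an $\varepsilon$-private randomizer $\mathcal R$, fix an arbitrary example $(x_0,y_0)$ and draw $n$ independent candidates from $\mathcal R(x_0,y_0)$. For each candidate $o$, query
$$q_o(x,y)=\frac{\Pr[\mathcal R(x,y)=o]}{e^\varepsilon\Pr[\mathcal R(x_0,y_0)=o]}\in[0,1].$$
Accept each candidate with probability equal to the clipped answer, and output the first accepted one. With exact answers, this is rejection sampling with acceptance probability $e^{-\varepsilon}$. The total variation error is therefore at most $(1-e^{-\varepsilon})^n+n\tau$.

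For a sufficiently large constant $C$, we can thus simulate the whole protocol within total variation $1/n$, using $n^C$ queries per round and tolerance $n^{-C}$. Let $c$ be the corresponding constant of Theorem 2. A protocol with at most $n^c$ rounds then has error above $0.49$ with probability at least $1-2/n$ on some distribution whose optimal logistic loss is at most $n^{-c}$. For large $n$, this contradicts its guarantee. ∎
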